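# What Does Extreme SAVE Discard? Contour Projection in Convex Regressions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Contour-projected extreme SAVE (COPES-SAVE) is known to return part of the central extreme subspace (CES), and is assumed to return all of it. We ask what is lost in the directions it discards. We consider elliptical predictors with a positive density and responses that have a finite upper-tail mean and are convex in the predictors above some level, with a CES that is not the whole space. At every high threshold, an excess-weighted COPES-SAVE matrix spans the CES exactly, but directions can drop out in the limit. The discarded eigenvalues control the resulting error in the expected excess, over all such regressions, if and only if the stop-loss transform of the predictors' radius is dominatedly varying. This holds for $t$ predictors with a finite mean and fails for normal predictors. For every radial law, a second contour projection yields a bound with a sharp constant. If the radial condition holds and the response has extreme value index below one, the extreme SAVE subspace, when defined, is sufficient for predicting exceedances. This can fail for every index above one.

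*Keywords and phrases:* conditional extremes, contour projection, convexity, dominated variation, exhaustiveness.

## 1. Introduction

Dimension reduction for extreme regression looks for a few linear combinations of $X\in\mathbb R^p$ that predict the event $\{Y>y\}$ for large $y$. Aghbalou et al. (2024) used tail inverse moments for this purpose. Chen & Zeng (2024) took these moments after projecting $X$ onto an elliptical contour, following Luo et al. (2009), so that heavy-tailed predictors could be handled. Their second-order method, COPES-SAVE, is a tail version of the sliced average variance estimate of Cook & Weisberg (1991).

The guarantees in both papers run in one direction: the retained directions belong to the target subspace. Chen & Zeng (2024) assume the reverse inclusion, called exhaustiveness. The assumption matters more here than in classical regression, because the limiting subspace is read from a single matrix instead of a family of slices.

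In this paper, we ask whether the eigenvalues that COPES-SAVE discards measure what is lost by discarding them. We answer this for elliptical predictors with a positive density, when the upper tail of the response is convex in the predictors and has a finite mean, and the CES is a proper subspace.

Our answer has four parts.

1. At every high threshold, an excess-weighted second moment matrix spans the CES. So does the kernel matrix of Chen & Zeng (2024), for a continuous response and a CES of dimension below $p/2$ (Theorem 1).
2. For any reduction that leaves out at least one irrelevant direction, the relative error in the expected excess is bounded by the anisotropy of the discarded predictors on their own contour. The constant is sharp, and the radial law does not enter (Theorem 2).
3. The discarded eigenvalues of the original matrix control this error exactly when the radius has a power-like tail, in the sense of dominated variation (Theorem 3). Heavy tails are thus what makes the scree plot trustworthy.
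4. For such a radius and an extreme value index $\gamma<1$, the extreme SAVE subspace, when defined, is sufficient in the sense of Aghbalou et al. (2024). It is the unique smallest such subspace if the CES has dimension below $p/2$ (Theorem 4). Sufficiency can fail for each $\gamma>1$ (Proposition 1). We do not settle the case $\gamma=1$.

That convexity makes second moments informative is known for normal predictors. It follows from the Stein identity behind principal Hessian directions (Li 1992), and Vempala (2010) and De et al. (2021) developed it for convex sets. Those results use the Gaussian measure and concern a fixed function or set. Ours cover unknown radial laws, with errors relative to a vanishing tail. Classical exhaustiveness results (Li et al. 2005, Li & Wang 2007) use the whole range of the response.

Bounding a reduction error by trailing eigenvalues is an idea we take from Zahm et al. (2022). Their bound needs gradients and a logarithmic Sobolev inequality, which power tails exclude. Convexity of the expected excess is familiar from Rockafellar & Uryasev (2000), and the threshold $\gamma=1$ also governs portfolio diversification (Ibragimov 2009).

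Section 2 recalls the background, and Section 3 introduces convex regressions. Section 4 contains the main results, Section 5 treats estimation, and Section 6 gives examples. The proofs are in the Supplementary Material.

## 2. Background

### 2.1 Notations

For a subspace $\mathcal S$, let $P_{\mathcal S}$ be the orthogonal projection onto it and $Q_{\mathcal S}=I-P_{\mathcal S}$. The coordinate vectors are $e_1,\dots,e_p$. A function is *constant along* $v$ if it is constant on each line parallel to $v$.

Throughout, $p\ge3$ and $X$ is elliptical with a positive density on $\mathbb R^p$. We standardize its center to $0$ and its scatter matrix to $I$. Then $X=R\Theta$, where $R=\|X\|$ is independent of the contour-projected predictor $\Theta$, which is uniform on the unit sphere.

### 2.2 Dimension reduction subspaces for extremes

Consider the ratio
$$
\frac{|\Pr(Y>y\mid X)-\Pr(Y>y\mid P_{\mathcal S}X)|}{\Pr(Y>y)}.\tag{2.1}
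$$
If it tends to zero uniformly as $y\to\infty$, then $\mathcal S$ is an *extreme dimension reduction (EDR) subspace* (Chen & Zeng 2024). The smallest EDR subspace is the CES, denoted by $\mathcal S^*$, with dimension $d^*$.

If (2.1) tends to zero in mean, then $\mathcal S$ is an *extreme SDR space* (Aghbalou et al. 2024). This weaker property ensures that the reduction costs asymptotically nothing in the balanced risk of predicting $\{Y>y\}$.

### 2.3 The working subspaces

Chen & Zeng (2024) use the following assumption, whose label we keep.

**(A2)** The limit $T=\lim_{y\to\infty}\mathbb E(\Theta\Theta^\top\mid Y>y)$ exists.

When $d^*<p$, the matrix $T$ acts as a scalar $\tau$ on $\mathcal S^{*\perp}$. The extreme SAVE and directional regression subspaces are
$$
\mathcal S_{\rm eSAVE}=\operatorname{span}(T-\tau I),\qquad
\mathcal S_{\rm eDR}=\operatorname{span}(T-\mu_\infty\mu_\infty^\top-\tau I),
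$$
where $\mu_\infty=\lim\mathbb E(\Theta\mid Y>y)$ when this limit exists.

Let $q(a)$ be the upper $a$-quantile of $Y$, and put $C(a)=\mathbb E[\Theta\Theta^\top 1\{Y>q(a)\}]$. The COPES-SAVE kernel matrix is
$$
M^h=h^{-2}\int_0^1\big[C(uh)-\operatorname{med}\{C(uh)\}I\big]^2\,du,
$$
where "med" denotes the median eigenvalue.

## 3. Convex extreme regression

We use the following conditions.

**(C1)** $Y=f(X,\varepsilon)$ is unbounded above, $\varepsilon$ is independent of $X$, and for some $y_0$ the function $x\mapsto\max\{f(x,\varepsilon),y_0\}$ is finite and convex for every $\varepsilon$.

**(C2)** $\mathbb EY_+<\infty$ and $d^*<p$.

**(C3)** $Y$ is in a max-domain of attraction with extreme value index $\gamma<1$.

Condition (C1) leaves the regression free below $y_0$. It covers the worst loss among several portfolios with random weights. It also covers models $a(X)+\xi\,b(X)$ with convex $a,b$ and independent noise $\xi\ge0$. The extremes may come from the predictors, from the noise, or from both.

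**Lemma 1.** *Under (C1), $\mathcal S^{*\perp}$ is the set of vectors along which $\max\{f(\cdot,\varepsilon),y_0\}$ is constant for almost every $\varepsilon$.*

**Definition 1.** A subspace $\mathcal S$ is *admissible* if $\mathcal S+\mathcal S^*\ne\mathbb R^p$.

Under (C2), every subspace of $\mathcal S^*$ is admissible, as is every subspace of dimension below $p-d^*$.

Write $m=p-\dim\mathcal S$. Let $\Omega_{\mathcal S}=Q_{\mathcal S}X/\|Q_{\mathcal S}X\|$ be the contour projection of the discarded predictors. Our main tool is a reverse form of Jensen's inequality.

**Lemma 2.** *Let $e\perp\mathcal S$ be a unit vector. Let $g\ge0$ be convex and constant along $e$, with $\mathbb Eg(X)<\infty$. Put $\mathcal G=\sigma(P_{\mathcal S}X,\|Q_{\mathcal S}X\|)$ and $J=\mathbb E\{g(X)\mid\mathcal G\}-g(P_{\mathcal S}X)$. Then*
$$
0\le J\le(m+1)\,\mathbb E\big[g(X)\{1-m(e^\top\Omega_{\mathcal S})^2\}\mid\mathcal G\big].
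$$
*For fixed $P_{\mathcal S}X$, the gap $J$ is nondecreasing in $\|Q_{\mathcal S}X\|$.*

Exceedance probabilities need not be convex in $x$, but expected excesses are. We therefore weight by the excess. For a bounded variable $U$, define
$$
\mathbb E_yU=\frac{\mathbb E\{(Y-y)_+U\}}{\mathbb E(Y-y)_+}
=\frac{\int_y^\infty\mathbb E(U\mid Y>t)\Pr(Y>t)\,dt}{\int_y^\infty\Pr(Y>t)\,dt}.\tag{3.1}
$$
Let $T_{y,\mathcal S}=\mathbb E_y(\Omega_{\mathcal S}\Omega_{\mathcal S}^\top)$, let $\tau_{y,\mathcal S}$ be its smallest eigenvalue on $\mathcal S^\perp$, and set
$$
N_{y,\mathcal S}=T_{y,\mathcal S}-\tau_{y,\mathcal S}Q_{\mathcal S}.
$$
We drop the subscript $\mathcal S$ when $\mathcal S=\{0\}$. By (3.1), Assumption (A2) gives $T_y\to T$.

## 4. What COPES-SAVE discards

### 4.1 Exhaustiveness at finite thresholds

**Theorem 1.** *Assume (C1) and (C2), and let $y\ge y_0$.*

*(i) For every admissible $\mathcal S$, $\operatorname{span}(N_{y,\mathcal S})=Q_{\mathcal S}\mathcal S^*$. In particular, $\operatorname{span}(N_y)=\mathcal S^*$.*

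*(ii) If $d^*<p/2$ and $Y$ has no atoms above $y_0$, then $\operatorname{span}(M^h)=\mathcal S^*$ for all $0<h\le\Pr(Y>y_0)$.*

Under (A2), it follows that $\tau$ is the smallest eigenvalue of $T$ and that $N_y\to T-\tau I$. The median eigenvalue, which needs a dimension below $p/2$, can therefore be replaced by the minimum. Directions can still disappear as $y\to\infty$, and we turn to their cost.

### 4.2 A bound for every radial law

Let $Y_{\mathcal S}=f(P_{\mathcal S}X,\varepsilon)$ be the response with the discarded predictors set to zero. Define the relative errors
$$
\ell_y(\mathcal S)=1-\frac{\mathbb E(Y_{\mathcal S}-y)_+}{\mathbb E(Y-y)_+},\qquad
\Delta_y(\mathcal S)=\frac{\Pr(\{Y>y\}\triangle\{Y_{\mathcal S}>y\})}{\Pr(Y>y)}.
$$
Both involve the unknown $f$. We compare them with
$$
\delta_y(\mathcal S)=(m+1)\operatorname{tr}N_{y,\mathcal S}=(m+1)(1-m\tau_{y,\mathcal S}),
$$
which involves only second moments of observed variables.

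**Theorem 2.** *Assume (C1) and (C2), and let $\mathcal S$ be admissible.*

*(i) For every $y\ge y_0$, $\;0\le\ell_y(\mathcal S)\le\delta_y(\mathcal S)$.*

*(ii) Under (C3),*
$$
\limsup_{y\to\infty}\Delta_y(\mathcal S)\le10\Big\{\frac{\limsup_{y\to\infty}\ell_y(\mathcal S)}{1-\gamma}\Big\}^{1/2}.
$$

*(iii) Under (C3), the following are equivalent: $\delta_y(\mathcal S)\to0$; $\ell_y(\mathcal S)\to0$; $\Delta_y(\mathcal S)\to0$; $\mathcal S$ is an extreme SDR space.*

**Remark 1.** Equality holds in (i) for $Y=|X_1|$, $y=y_0=0$ and any admissible $\mathcal S\perp e_1$. There $\ell_y=1$ and $\tau_{y,\mathcal S}=1/(m+1)$.

The form of (ii) is also sharp. Take normal $X$, $\mathcal S=\{0\}$ and $Y=\xi W$, where $W=(1+cX_1)_+$ and $\xi$ is an independent Pareto variable with index $\kappa=1/\gamma>1$. Then $\Delta_y\to\mathbb E|W^\kappa-1|/\mathbb EW^\kappa$ and $\ell_y\to1-1/\mathbb EW^\kappa$. As $c\downarrow0$, these limits behave as $\kappa c(2/\pi)^{1/2}$ and $\kappa(\kappa-1)c^2/2$. Hence, for every $\gamma\in(0,1)$, the constant 10 cannot be lowered below $2/\sqrt\pi$.

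An irrelevant direction is needed. For $Y=\|X\|$ and $\mathcal S=\{0\}$, we have $\delta_y=0$ and $\ell_y=1$ for $y\ge0$.

### 4.3 When the discarded eigenvalues suffice

COPES-SAVE projects onto the contour only once. Its natural error measure is
$$
D_y(\mathcal S)=\operatorname{tr}(Q_{\mathcal S}N_y).
$$
For a leading eigenspace of $N_y$, this is the sum of the discarded eigenvalues. When $\mathbb ER<\infty$, put
$$
K=\sup_{t\ge0}\frac{\mathbb E(R-t)_+}{\mathbb E(R-2t)_+}.
$$
Finiteness of $K$ is dominated variation of the stop-loss transform of $R$. It holds for regularly varying tails with index above one. It fails for rapidly varying tails, such as those of normal predictors.

**Theorem 3.** *Assume $\mathbb ER<\infty$.*

*(i) If $K<\infty$, then for every regression satisfying (C1) and (C2), every admissible $\mathcal S$ and every $y\ge y_0$,*
$$
\ell_y(\mathcal S)\le C_p\{K\,D_y(\mathcal S)\}^{1/2},
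$$
*where $C_p$ depends only on $p$. If $X$ is multivariate $t$ with $\nu>1$ degrees of freedom, then also*
$$
\ell_y(\mathcal S)\le(1+1/m)(p+\nu)\,D_y(\mathcal S).
$$

*(ii) If $K=\infty$, take $Y=(X_1^2+X_2^2/2)^{1/2}$ and $\mathcal S=\operatorname{span}(e_1)$. Then $\liminf_{y\to\infty}D_y(\mathcal S)=0$, while $\inf_{y>0}\ell_y(\mathcal S)>0$.*

Thus small discarded eigenvalues guarantee a small error for all convex regressions if and only if $K<\infty$. Neither part requires (A2) or an eigenvalue gap.

### 4.4 The limiting subspace

Theorem 2 suggests repeating the contour projection on what remains. Put $\mathcal S_0=\{0\}$ and
$$
\mathcal S_{j+1}=\{v\in\mathcal S_j^\perp:\ v^\top N_{y,\mathcal S_j}v\to0\text{ as }y\to\infty\}^\perp .
$$
The set in braces is a subspace, because $N_{y,\mathcal S_j}$ is positive semi-definite. Under (C1), (C2) and (A2), we have $\mathcal S_1=\mathcal S_{\rm eSAVE}$.

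**Theorem 4.** *Assume (C1)–(C3).*

*(i) The subspaces $\mathcal S_j$ increase, in at most $d^*$ steps, to an extreme SDR space $\mathcal S_\infty\subseteq\mathcal S^*$. Every admissible extreme SDR space contains $\mathcal S_\infty$. If $d^*<p/2$, it is the unique extreme SDR space of smallest dimension.*

*(ii) If $\mathbb ER<\infty$ and $K<\infty$, then $\mathcal S_1=\mathcal S_\infty$. If (A2) also holds, then $\mathcal S_{\rm eSAVE}=\mathcal S_\infty$.*

Under the conditions of (ii), COPES-SAVE is therefore exhaustive for the mean criterion of Aghbalou et al. (2024). It need not be exhaustive for the CES, as Example 1 shows. Heavier response tails destroy even the former property.

**Proposition 1.** *Let $p\ge4$, $\gamma>1$, $\kappa=1/\gamma$ and $\mathbb ER^\kappa<\infty$. Let $\xi$ satisfy $\Pr(\xi>t)=t^{-\kappa}$ for $t\ge1$, and let $\zeta$ be a fair random sign, with $X,\xi,\zeta$ independent. There is $c>0$ such that*
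$$
Y=\xi\,\{(X_1^2+X_2^2)^{1/2}+c\,\zeta X_3\}_+
$$
*satisfies (C1) and (A2), has extreme value index $\gamma$ and $\mathcal S^*=\operatorname{span}(e_1,e_2,e_3)$, and yet*
$$
\mu_\infty=0,\qquad\mathcal S_{\rm eSAVE}=\mathcal S_{\rm eDR}\subseteq\operatorname{span}(e_1,e_2).
$$
*This subspace is not an extreme SDR space.*

## 5. Estimation

Take $n$ independent observations $(x_i,y_i)$, and let $\widehat\mu$ and $\widehat\Sigma$ be consistent estimators of the center and scatter. Let $\widehat\Theta_i$ be the unit vector in the direction of $\widehat\Sigma^{-1/2}(x_i-\widehat\mu)$. Let $\widehat T$ be the average of $\widehat\Theta_i\widehat\Theta_i^\top$ over the $k$ largest responses. Define $\widehat{\mathcal S}$ as the span of the eigenvectors of $\widehat T$ whose eigenvalues exceed the smallest one by more than $\epsilon$.

**Corollary 1.** *Assume (C1)–(C3), (A2), $\mathbb ER<\infty$ and $K<\infty$, and let $Y$ be continuous. Let $\epsilon>0$ be smaller than every positive eigenvalue of $T-\tau I$. If $k\to\infty$ and $k/n\to0$, then $P_{\widehat{\mathcal S}}\to P_{\mathcal S_\infty}$ in probability.*

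No exhaustiveness assumption is made, and any $d^*<p$ is allowed. We do not study estimation of the later steps $\mathcal S_2,\mathcal S_3,\dots$, which may be needed when $K=\infty$.

## 6. Examples

**Example 1 (a harmless loss).** Let $X$ be multivariate $t$ with $\nu>2$, and let $Y=X_1^2+X_2$. By Lemma 1, $\mathcal S^*=\operatorname{span}(e_1,e_2)$. For each $c\in(0,1)$,
$$
\{Y>y\}\triangle\{X_1^2>y\}\subseteq\{|X_2|>cy\}\cup\{|X_1^2-y|\le cy\}.
$$
Letting $y\to\infty$ and then $c\downarrow0$ gives $\Delta_y(\operatorname{span}(e_1))\to0$. The limiting angular density is thus proportional to $|\theta_1|^\nu$, and
$$
T=(I+\nu e_1e_1^\top)/(p+\nu).\tag{6.1}
$$
So $\mathcal S_{\rm eSAVE}=\operatorname{span}(e_1)$ is strictly smaller than the CES, but it is sufficient.

**Example 2 (a harmful loss).** Let $X$ be normal and $Y=(X_1^2+X_2^2/2)^{1/2}$. Given $Y>y$, rapid variation of $R$ forces $R/y\to1$ in probability, so $T=e_1e_1^\top$. By (S.4) below, $\Pr(Y>y)\sim\sqrt2\Pr(|X_1|>y)$. Hence (C3) holds with $\gamma=0$, and
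$$
\Delta_y(\mathcal S_{\rm eSAVE})\to1-2^{-1/2}.
$$
The discarded eigenvalues vanish, although the discarded direction accounts for about 29% of the exceedances. By Theorem 4, the second contour projection recovers it.

**Example 3 (directional regression can be blind).** Let $X$ be multivariate $t$ with $\nu>1$, and let $Y=\max(X_1,-cX_1)$ with $0<c<1$. The limiting angular density is proportional to $(\theta_1)_+^\nu+c^\nu(-\theta_1)_+^\nu$. So (6.1) holds and, with $a_r=\mathbb E|\Theta_1|^r$,
$$
\mu_\infty=\frac{1-c^\nu}{1+c^\nu}\,\frac{a_{\nu+1}}{a_\nu}\,e_1.
$$
By the Cauchy–Schwarz inequality,
$$
\Big(\frac{a_{\nu+1}}{a_\nu}\Big)^2\ge\frac{a_{\nu+1}}{a_{\nu-1}}=\frac{\nu}{p+\nu-1}>\frac\nu{p+\nu}.
$$
For one value of $c$, therefore, $\mu_\infty\mu_\infty^\top=T-\tau I$ and $\mathcal S_{\rm eDR}=\{0\}$. Theorem 4(ii) has no analogue for $\mathcal S_{\rm eDR}$.

## Supplementary Material

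Replacing $f$ by $\max(f,y_0)$ changes none of the tail quantities at thresholds $y\ge y_0$, so we take $f(\cdot,\varepsilon)$ to be convex. Under (C2), put
$$
g_y(x)=\mathbb E\{f(x,\varepsilon)-y\}_+ .
$$
This function is convex and finite almost everywhere, hence finite and continuous everywhere. For bounded $U=U(X)$, we have $\mathbb E_yU=\mathbb E\{g_y(X)U\}/\mathbb Eg_y(X)$.

### S1. Proof of Lemma 1

Let $L$ be the set in the statement. It is a subspace, and $Y=f(P_{L^\perp}X,\varepsilon)$ almost surely. So $L^\perp$ is an EDR subspace.

For a finite convex function $\varphi$ and a vector $v$, either $\varphi(x+tv)\to\infty$ as $t\to\infty$ for every $x$, or $\varphi$ is nonincreasing along $v$ (Rockafellar 1970, Theorem 8.6). Apply this to $v$ and $-v$. If $v\notin L$, then after a possible change of sign there is an event for $\varepsilon$, of probability $c>0$, on which
$$
f(x+tv,\varepsilon)\to\infty\quad(t\to\infty)\qquad\text{for every }x.\tag{S.1}
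$$
By Fatou's lemma, $\liminf_{t\to\infty}\Pr(Y>y\mid X=x+tv)\ge c$ for all $x$ and $y$.

Suppose that such a $v$ is orthogonal to an EDR subspace $\mathcal S$. For large $y$, the ratio (2.1) is at most one. Since $P_{\mathcal S}x$ is constant on lines parallel to $v$, it follows that $\Pr(Y>y\mid P_{\mathcal S}X)\ge c-\Pr(Y>y)$ almost surely. Taking expectations gives $2\Pr(Y>y)\ge c$, which is false for large $y$. Hence every EDR subspace contains $L^\perp$. ∎

### S2. Proof of Lemma 2

If $m=1$, both sides vanish. Let $m\ge2$, and condition on $P_{\mathcal S}X=s$ and $\|Q_{\mathcal S}X\|=\rho$. Then $\Omega_{\mathcal S}$ is uniform on the unit sphere of $\mathcal S^\perp$.

Its component orthogonal to $e$ is $BV$. Here $V$ is uniform on the unit sphere of $\mathcal S^\perp\cap e^\perp$ and is independent of
$$
B^2=1-(e^\top\Omega_{\mathcal S})^2\sim\operatorname{Beta}\{(m-1)/2,\,1/2\}.
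$$
Put $j(b)=\mathbb Eg(s+\rho bV)-g(s)$. This function is convex and even, with $j(0)=0$. Therefore $j\ge0$, and both $j(b)$ and $j(b)/b$ are nondecreasing for $b>0$. Since $J=\mathbb Ej(B)$, the lower bound and the monotonicity in $\rho$ follow.

Let $u(B)=mB^2-m+1$, which equals $1-m(e^\top\Omega_{\mathcal S})^2$ and has mean zero. The conditional expectation in the lemma is then $\mathbb E\{j(B)u(B)\}$.

Let $\widetilde{\mathbb E}$ denote expectation under the law weighted by $B/\mathbb EB$. Under this law $B^2\sim\operatorname{Beta}(m/2,1/2)$, so
$$
\widetilde{\mathbb E}u(B)=\frac{m^2}{m+1}-m+1=\frac1{m+1}.
$$
Two nondecreasing functions of one variable have nonnegative covariance. Hence
$$
\mathbb E\{j(B)u(B)\}=\mathbb EB\;\widetilde{\mathbb E}\Big\{\frac{j(B)}B\,u(B)\Big\}
\ge\frac{\mathbb EB}{m+1}\,\widetilde{\mathbb E}\frac{j(B)}B=\frac J{m+1}.\qquad∎
$$

### S3. Proof of Theorem 1

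(i) Take any unit vector $e\perp\mathcal S+\mathcal S^*$. By Lemma 1, $g_y$ is constant along $e$. Reflection in $e^\perp$ preserves $g_y$ and the law of $X$, and commutes with $Q_{\mathcal S}$. So $e$ is an eigenvector of $T_{y,\mathcal S}$.

Let $v\in\mathcal S^\perp$ be a unit vector orthogonal to $e$. Apply Lemma 2 to $g_y$ and $\mathcal S'=\{v,e\}^\perp$, and call the gap $J'$. The weight
$$
w=\|Q_{\mathcal S'}X\|^2/\|Q_{\mathcal S}X\|^2\in(0,1]
$$
is a function of $(P_{\mathcal S'}X,\|Q_{\mathcal S'}X\|)$. It satisfies
$$
w\{1-2(e^\top\Omega_{\mathcal S'})^2\}=(v^\top\Omega_{\mathcal S})^2-(e^\top\Omega_{\mathcal S})^2.
$$
Multiplying the inequality of Lemma 2 by $w$ and taking expectations gives
$$
v^\top T_{y,\mathcal S}v-e^\top T_{y,\mathcal S}e\ge\frac{\mathbb E(wJ')}{3\,\mathbb Eg_y(X)}\ge0.\tag{S.2}
$$
Thus $e$ belongs to the smallest eigenvalue, and $N_{y,\mathcal S}e=0$.

Suppose further that $v\notin\mathcal S^{*\perp}$. By (S.1), $g_y$ is unbounded on every line parallel to $v$. Being nonnegative, it is not affine on any such line. So for each value of $P_{\mathcal S'}X$, we have $J'>0$ once $\|Q_{\mathcal S'}X\|$ is large. The density of $X$ is positive, so the middle term of (S.2) is positive.

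The kernel of $N_{y,\mathcal S}$ within $\mathcal S^\perp$ is therefore $\mathcal S^\perp\cap\mathcal S^{*\perp}$. Its orthogonal complement within $\mathcal S^\perp$ is $Q_{\mathcal S}\mathcal S^*$.

(ii) Fix a unit vector $e\perp\mathcal S^*$. For $a\le h$, Lemma 1 shows that $C(a)$ commutes with all orthogonal maps fixing $\mathcal S^*$ pointwise. So $C(a)$ acts on $\mathcal S^{*\perp}$ as the scalar $e^\top C(a)e$. This scalar is the median eigenvalue, since $p-d^*>p/2$. Hence $\mathcal S^{*\perp}\subseteq\ker M^h$.

Conversely, if $M^hv=0$, continuity in $a$ gives $C(a)v=\{e^\top C(a)e\}v$ for all $a\le h$. Therefore
$$
\mathbb E\big[\{\Theta\Theta^\top-(e^\top\Theta)^2I\}1\{Y>t\}\big]v=0
$$
for all large $t$. Integrating over $t>y$ gives $N_yv=0$ for large $y$. By (i), $v\perp\mathcal S^*$. ∎

### S4. Proof of Theorem 2

(i) Take expectations in Lemma 2 with $g=g_y$ and a unit vector $e\perp\mathcal S+\mathcal S^*$. Divide by $\mathbb Eg_y(X)$, and use $e^\top T_{y,\mathcal S}e=\tau_{y,\mathcal S}$.

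(ii) Let $Y'=f(P_{\mathcal S}X-Q_{\mathcal S}X,\varepsilon)$. It has the law of $Y$, and $Y_{\mathcal S}\le(Y+Y')/2$. Hence
$$
\Gamma=\tfrac12(Y-y)_++\tfrac12(Y'-y)_+-(Y_{\mathcal S}-y)_+\ge0,
$$
and its mean is $G=\ell_y(\mathcal S)\,\mathbb E(Y-y)_+$.

Fix $b>0$. On $\{Y\le y-b,\ Y_{\mathcal S}>y\}$, we have $Y'\ge2Y_{\mathcal S}-y+b$, so $\Gamma\ge b/2$. This gives
$$
\Pr(Y\le y<Y_{\mathcal S})\le\Pr(y-b<Y\le y)+2G/b.
$$
Next, using $\ell_{y+b}(\mathcal S)\ge0$,
$$
\begin{aligned}
b\Pr(Y_{\mathcal S}>y)&\ge\mathbb E(Y_{\mathcal S}-y)_+-\mathbb E(Y_{\mathcal S}-y-b)_+\\
&\ge\mathbb E(Y-y)_+-G-\mathbb E(Y-y-b)_+\ \ge\ b\Pr(Y>y+b)-G.
\end{aligned}
$$
The symmetric difference has probability $\Pr(Y>y)-\Pr(Y_{\mathcal S}>y)+2\Pr(Y\le y<Y_{\mathcal S})$. Therefore
$$
\Delta_y(\mathcal S)\Pr(Y>y)\le\Pr(y<Y\le y+b)+2\Pr(y-b<Y\le y)+5G/b.\tag{S.3}
$$

Since $Y$ is unbounded, $0\le\gamma<1$. By (C3), there is a function $a(y)>0$ such that
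$$
\frac{\Pr\{Y>y+xa(y)\}}{\Pr(Y>y)}\to(1+\gamma x)^{-1/\gamma}\quad(1+\gamma x>0),\qquad
\frac{\mathbb E(Y-y)_+}{a(y)\Pr(Y>y)}\to\frac1{1-\gamma},
$$
with the exponential limit at $\gamma=0$ (de Haan & Ferreira 2006, Sections 1.1–1.2).

Put $u=\limsup\ell_y(\mathcal S)/(1-\gamma)$, and take $b=xa(y)$ with $0<x\le1/2$. Bernoulli's inequality gives
$$
1-(1+\gamma x)^{-1/\gamma}\le x,\qquad(1-\gamma x)^{-1/\gamma}-1\le\frac x{1-x}\le2x.
$$
So (S.3) yields $\limsup\Delta_y\le5x+5u/x$. If $0<u\le1/4$, take $x=\sqrt u$. If $u=0$, let $x\downarrow0$. If $u>1/4$, use $\Delta_y\le3$, which holds because $Y_{\mathcal S}>y$ implies $\max(Y,Y')>y$.

(iii) Parts (i) and (ii) give the first two implications.

The variable $\Pr(Y_{\mathcal S}>y\mid X)$ is a function of $P_{\mathcal S}X$. Its $L^1$ distance from $\Pr(Y>y\mid X)$ is at most $\Delta_y\Pr(Y>y)$. Conditional expectation is an $L^1$ contraction, so the mean of (2.1) is at most $2\Delta_y$. This gives the third implication.

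The last implication is the case $\mathcal E=\mathcal S$ of the following fact.

**Fact.** *If $\mathcal E$ is an admissible extreme SDR space and $\mathcal S\subseteq\mathcal E$, then $v^\top N_{y,\mathcal S}v\to0$ for every $v\perp\mathcal E$.*

To prove it, take unit vectors $v\perp\mathcal E$ and $e\perp\mathcal E+\mathcal S^*$. Put
$$
U=(v^\top\Omega_{\mathcal S})^2-(e^\top\Omega_{\mathcal S})^2.
$$
An orthogonal map fixing $\mathcal E$ pointwise sends $v$ to $e$ and preserves $\|Q_{\mathcal S}X\|$. So $\mathbb E(U\mid P_{\mathcal E}X)=0$. As $|U|\le1$, the quantity $|\mathbb E(U\mid Y>y)|$ is at most the mean of (2.1) for $\mathcal E$, which tends to zero. By (3.1) and Theorem 1, $v^\top N_{y,\mathcal S}v=\mathbb E_yU\to0$. ∎

### S5. Proof of Theorem 3

(i) If $m=1$, then $\ell_y=0$, so let $m\ge2$. Write $g=g_y$ and $w=\|Q_{\mathcal S}\Theta\|^2$, which is $\mathcal G$-measurable. For a unit vector $e\perp\mathcal S+\mathcal S^*$, Theorem 1 gives
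$$
\mathbb E_y\big[w\{1-m(e^\top\Omega_{\mathcal S})^2\}\big]=\operatorname{tr}(Q_{\mathcal S}T_y)-m\tau_y=D_y(\mathcal S).
$$
By Lemma 2, therefore,
$$
\mathbb E(wJ)\le(m+1)D_y(\mathcal S)\,\mathbb Eg(X).
$$
Since $J\le\mathbb E\{g(X)\mid\mathcal G\}$, for every $\eta>0$ we have
$$
\ell_y(\mathcal S)\le(m+1)D_y(\mathcal S)/\eta+\mathbb E_y1\{w\le\eta\}.
$$

To bound the last term, let $\bar g(r)=\mathbb Eg(r\Theta)$. The function $g$ is nonnegative and subharmonic, and the Poisson kernel at half the radius is at most $3\cdot2^{p-2}$. So $g(r\theta)\le3\cdot2^{p-2}\bar g(2r)$ for every unit vector $\theta$.

The function $\bar g$ is convex and even. Hence, for $r\ge0$,
$$
\bar g(r)=\bar g(0)+\int_{[0,\infty)}(r-t)_+\,\pi(dt)
$$
for some nonnegative measure $\pi$. Since $\mathbb E(2R-t)_+\le2K\,\mathbb E(R-t)_+$, we obtain $\mathbb E\bar g(2R)\le2K\,\mathbb Eg(X)$.

Thus, under $\mathbb E_y$, the density of $\Theta$ relative to the uniform law is at most $3\cdot2^{p-1}K$. Moreover,
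$$
\Pr(w\le\eta)\le\Pr(\Theta_1^2+\Theta_2^2\le\eta)\le p\eta/2.
$$
Optimizing over $\eta$ proves the first bound, with $C_p^2=3p(p+1)2^p$.

For the $t$ law, condition on $P_{\mathcal S}X=s$ and write $\rho=\|Q_{\mathcal S}X\|$. Then
$$
w\ge\frac{\rho^2}{\nu+\|s\|^2+\rho^2}\sim\operatorname{Beta}\Big(\frac m2,\frac{\nu+p-m}2\Big).
$$
Both $w$ and $J$ are nondecreasing in $\rho$, so $\mathbb E(wJ)\ge m\,\mathbb EJ/(p+\nu)$. This proves the second bound.

(ii) Write $Y=\psi(X)$. In the coordinates $(\theta_2,\dots,\theta_p)$ near either pole, $\{|\theta_1|>u\}$ is a ball. The set $\{\psi(\theta)>u\}$ is the same ball stretched by $\sqrt2$ along one axis. Hence
$$
\Pr(|\Theta_1|>u)/\Pr\{\psi(\Theta)>u\}\to2^{-1/2}\qquad(u\uparrow1).\tag{S.4}
$$
The ratio $\mathbb E(|\Theta_1|-u)_+/\mathbb E\{\psi(\Theta)-u\}_+$ is continuous and below one on $[0,1)$. By (S.4), it tends to $2^{-1/2}$ as $u\uparrow1$. Its supremum $c_0$ is therefore below one. Conditioning on $R$ gives $\ell_y(\mathcal S)\ge1-c_0$ for every $y>0$.

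Now let $\Pi(t)=\mathbb E(R-t)_+$, and fix $\lambda>1$. If $\Pi(\lambda t)/\Pi(t)$ were bounded away from zero, iteration would give $K<\infty$. As $\Pi$ is positive and continuous, this ratio tends to zero along some sequence $t\to\infty$. Put $y=t/\lambda$. Then
$$
\mathbb E(Y-y)_+\ge\Pr\{\psi(\Theta)\ge1/\lambda\}\,\Pi(t)/\lambda,
$$
$$
\mathbb E[(Y-y)_+1\{R>\lambda^2t\}]\le\mathbb E[R\,1\{R>\lambda^2t\}]\le\frac\lambda{\lambda-1}\Pi(\lambda t).
$$
So $\mathbb E_y1\{R>\lambda^3y\}\to0$ along this sequence.

On $\{Y>y,\ R\le\lambda^3y\}$, we have
$$
1-\Theta_1^2\le2\{1-\psi(\Theta)^2\}\le2(1-\lambda^{-6}).
$$
Since $D_y(\mathcal S)\le\mathbb E_y(1-\Theta_1^2)$, it follows that $\liminf D_y(\mathcal S)\le2(1-\lambda^{-6})$. Let $\lambda\downarrow1$. ∎

### S6. Proofs of Theorem 4 and Corollary 1

*Theorem 4.* By construction, $\mathcal S_j\subseteq\mathcal S_{j+1}$. Let $\mathcal E$ be an admissible extreme SDR space. The Fact in Section S4 and induction give $\mathcal S_j\subseteq\mathcal E$ for all $j$.

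This applies to $\mathcal E=\mathcal S^*$. So every $\mathcal S_j$ is admissible, and the sequence stops within $d^*$ steps. At the last step, $\operatorname{tr}N_{y,\mathcal S_\infty}\to0$. By Theorem 2(iii), $\mathcal S_\infty$ is an extreme SDR space.

If $d^*<p/2$, any extreme SDR space of dimension at most $d^*$ is admissible and hence contains $\mathcal S_\infty$. This proves (i).

For (ii), the definition of $\mathcal S_1$ gives $D_y(\mathcal S_1)\to0$. By Theorems 3(i) and 2(iii), $\mathcal S_1$ is an extreme SDR space. So it contains $\mathcal S_\infty$, and the two coincide. ∎

*Corollary 1.* The $(k+1)$-th largest response tends to infinity in probability. Given that it equals $y$, the top $k$ observations, in random order, are independent draws from the law given $Y>y$. The version of $\widehat T$ built from the true $\Theta_i$ therefore converges to $T$.

For each $r>0$, the differences $\widehat\Theta_i-\Theta_i$ tend to zero in probability, uniformly over observations with $R_i\ge r$. It remains to show that the other observations are few.

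Fix $\varepsilon$. If $f(x,\varepsilon)>y$ at some point with $\|x\|<r$, the subgradient inequality gives $f(\cdot,\varepsilon)>y$ on a half-space containing that point. This half-space has probability at least $\Pr(X_1>r)$. Averaging over $\varepsilon$ gives
$$
\Pr(R<r\mid Y>y)\le\Pr(R<r)/\Pr(X_1>r),
$$
which tends to zero with $r$, uniformly in $y$.

Hence $\widehat T\to T$ in probability. The claim follows from continuity of separated spectral projections and Theorem 4(ii). ∎

### S7. Proof of Proposition 1

Condition (C1) is immediate, and Lemma 1 identifies $\mathcal S^*$. Put $\rho=(x_1^2+x_2^2)^{1/2}$ and
$$
\phi_c(x)=\tfrac12\{(\rho+cx_3)_+^\kappa+(\rho-cx_3)_+^\kappa\}.
$$
As $y\to\infty$, $y^\kappa\Pr(Y>y\mid X)$ increases to $\phi_c(X)$, which is integrable. So $Y$ has index $\gamma$, and
$$
\Pr(Y>y\mid X)/\Pr(Y>y)\to\phi_c(X)/\mathbb E\phi_c(X)\quad\text{in }L^1.
$$
Since $\phi_c$ depends on $x_3$, no subspace of $\operatorname{span}(e_1,e_2)$ is an extreme SDR space.

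By homogeneity, (A2) holds with $T=\mathbb E\{\phi_c(\Theta)\Theta\Theta^\top\}/\mathbb E\phi_c(\Theta)$. The function $\phi_c$ is even in each coordinate. So $\mu_\infty=0$ and $T$ is diagonal, with $T_{jj}=\tau$ for $j\ge4$.

Let $Z$ be standard normal in $\mathbb R^p$. By homogeneity again, $T_{33}-\tau$ is a positive multiple of
$$
H(c)=\mathbb E\{\phi_c(Z)(Z_3^2-1)\}.
$$
It remains to find a positive zero of this continuous function.

Write $\phi_c=\rho^\kappa\chi(cx_3/\rho)$, where $\chi(t)=\{(1+t)_+^\kappa+(1-t)_+^\kappa\}/2$. The quotient $\{\chi(t)-1\}/t^2$ is bounded and tends to $\kappa(\kappa-1)/2$ as $t\to0$. Also $\mathbb E(Z_1^2+Z_2^2)^{\kappa/2-1}<\infty$. Dominated convergence gives
$$
\frac{H(c)}{c^2}\to\kappa(\kappa-1)\,\mathbb E(Z_1^2+Z_2^2)^{\kappa/2-1}<0\quad(c\downarrow0),
$$
$$
\frac{H(c)}{c^\kappa}\to\frac\kappa2\,\mathbb E|Z_3|^\kappa>0\quad(c\to\infty).
$$
Thus $H$ has a positive zero. ∎
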